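\documentclass[10pt,a4paper,twoside]{article}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\newcommand{\ord}{\mathop{\rm ord}\nolimits}

\begin{document}

\title{Characterizations of Pareto Distribution by Finitely Many Monomial Comparisons: Four Observations Suffice and Three Do Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The integral test for Pareto distribution of Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c counts the triples with $X_i>X_jX_k$. We determine how far tests of this kind can be improved. For any finite list of comparisons $X_1^{a}X_2^{b}X_3^{c}>1$ we construct smooth non-Pareto distributions under which the outcomes have exactly their null joint distribution. Every convex function of the corresponding $U$-statistics has Bahadur efficiency zero against these alternatives. The bound is sharp in two ways. Among continuous distributions on $[1,\infty)$, the Pareto family is characterized by the expectation of one kernel built from comparisons of four observations. It is also characterized by the expectations of two bounded continuous parameter-free kernels of degree at most three, but never by one. We obtain a modification of the integral test whose attained level decreases exponentially under every continuous alternative on $[1,\infty)$.
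\end{abstract}

{\small \textbf{keywords:} Pareto distribution, characterization, $U$-statistics, Bahadur efficiency, Hankel operator

\textbf{MSC(2020):} 62E10, 62G10, 62G20}

\section{Introduction}

A characterization by equidistribution usually leads to two goodness of fit tests, one of integral and one of Kolmogorov-Smirnov type. The integral test is simpler and tends to have higher Bahadur efficiency against standard alternatives, see the survey \cite{NikitinSurvey}. However, it reduces an identity between two functions to one number, and this number need not characterize the family.

For Pareto distribution such tests were proposed by Obradovi\'c, Jovanovi\'c and Milo\v sevi\'c \cite{OJM}. They use the equidistribution of $X$ and $\max\{X/Y,Y/X\}$, which comes from the theorem of Puri and Rubin \cite{PuriRubin}. Their integral statistic $T_n$ is free of the shape parameter, has local efficiency $0.821$ against the log-Weibull alternative, and is locally optimal against some others. It is asymptotically a $U$-statistic of degree three whose kernel records the inequalities $X_i>X_jX_k$. One may try to improve it by recording other inequalities, such as $X_i^2>X_jX_k$ or $X_i>X_j^2$, and by using many statistics at once. We ask whether finitely many of them can separate the Pareto family from all alternatives, and which degree this requires.

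After taking logarithms this is a question about exponential distribution. The ratio of two observations does not characterize it, while the full joint distribution of the ratios of three does, see \cite{Kotlarski}. Tests based on the ratio of two observations have been studied in \cite{NikitinVolkova}. The limit of $T_n$ is an affine function of the parameter of Hollander and Proschan \cite{HP}, which characterizes exponentiality within the new better than used class. A functional of degree four has been used in \cite{AA}. It measures the defect in the equation $\bar F(2x)=\bar F^2(x)$, which characterizes exponentiality only under an additional condition, for instance at the origin \cite{Angus}. Consistent tests based on Laplace transforms, with an estimated scale parameter, can be found in \cite{CMO}.

The closest results known to us concern testing independence by ranks. There the patterns of four points characterize the null hypothesis and the patterns of three do not, see \cite{Yanagimoto}, \cite{KP}, \cite{BD}. These results suggested our question. In our problem the patterns are not fixed in advance, so a lower bound has to cover every finite system of comparisons.

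In this paper we show that the required degree is four. In section 2 we define the statistics and characterize Pareto distribution by four probabilities. Section 3 contains the main result, the lower bound for degree three. In section 4 we show that, for general bounded kernels of degree three, exactly two are needed. There we also prove a sharp inequality for the limit of $T_n$. In section 5 we construct a single statistic of degree four and use it to improve the test $T_n$.

\section{The Test Statistics and a Characterization by Four Observations}

Let $\mathcal C$ be the class of continuous distributions on $[1,\infty)$, and let $\mathcal P\subset\mathcal C$ consist of the Pareto distributions $F(x)=1-x^{-\alpha}$, $\alpha>0$. The observations $X_1,X_2,\ldots$ are i.i.d. with distribution $F\in\mathcal C$, and the null hypothesis is $H_0:F\in\mathcal P$. We put
\[
\xi_i=\ln X_i,\qquad S(x)=P\{\xi_1>x\},\qquad e_\lambda(x)=\lambda e^{-\lambda x}.
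\]
Thus $F\in\mathcal P$ if and only if $\xi_1$ has one of the densities $e_\lambda$, or equivalently $S(x+y)=S(x)S(y)$ for all $x,y\geq0$.

By a \emph{kernel of degree $m$} we mean a bounded, measurable, symmetric function $\Phi$ on $(0,\infty)^m$ such that $\Phi(tx)=\Phi(x)$ for all $t>0$. Its $U$-statistic, computed from $\xi_1,\ldots,\xi_n$, is free of $\alpha$ and converges almost surely to
\[
b_\Phi(F)=E_F\Phi(\xi_1,\ldots,\xi_m).
\]
The function $b_\Phi$ is constant on $\mathcal P$, and we call this constant the null value. A set of kernels \emph{characterizes} $\mathcal P$ if no $F\in\mathcal C\setminus\mathcal P$ gives all of them their null values. By adding variables and symmetrizing, we may regard a kernel as having any higher degree.

We call $\Phi$ a \emph{comparison kernel} if it is a function of the signs of finitely many non-zero linear forms. In the original scale it depends only on finitely many comparisons of monomials $X_1^{a_1}\cdots X_m^{a_m}$, with real exponents, with the number 1. Comparison kernels of a given degree form a linear space.

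The statistic of \cite{OJM} is
\[
T_n=\int_1^\infty(M_n(t)-F_n(t))\,dF_n(t),
\]
where $F_n$ and $M_n$ are the empirical distribution functions of the observations and of the ratios $\max\{X_i/X_j,X_j/X_i\}$, $i<j$. Up to $O(1/n)$ it is the $U$-statistic of a comparison kernel of degree three, with limit
\begin{equation}\label{bT}
b_T(F)=\frac12-2P\{\xi_1>\xi_2+\xi_3\}.
\end{equation}

Even all kernels of degree two together do not characterize $\mathcal P$. Indeed, $\Phi(1/x,1/y)=\Phi(x,y)$, so the reciprocal of an exponential variable gives them their null values (see \cite{Kotlarski}, \cite{NikitinVolkova}). For four observations we need the following lemma.

\begin{lemma}\label{gap}
Let $\mu$ be a continuous distribution on $(0,\infty)$. Let $u$ and $v$ be continuous non-increasing functions on $[0,\infty]$ which agree at $0$, at $\infty$ and $\mu$-almost everywhere. If $u$ is constant on every interval of $\mu$-measure zero, then $u=v$.
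\end{lemma}

\noindent\textbf{Proof.} By continuity $u=v$ on the closed set formed by $0$, $\infty$ and the support of $\mu$. On a complementary interval $u$ is constant, and the monotone function $v$ equals this constant at both ends. $\hfill\Box$

\begin{theorem}\label{four}
A distribution $F\in\mathcal C$ belongs to $\mathcal P$ if and only if
\begin{gather}
P\{\min(X_2,X_3)>X_1^2\}=P\{\min(X_2,X_3)>X_1,\ X_4>X_1^2\}=\frac15,\label{p12}\\
P\{\min(X_3,X_4)>X_1X_2\}=\frac19,\qquad P\{X_3^2>X_1X_2\}=\frac49.\label{p34}
\end{gather}
\end{theorem}

\noindent\textbf{Proof.} Under $H_0$ we may take $\alpha=1$, and the four values follow from $Ee^{-t\xi_1}=(1+t)^{-1}$. Conversely, let $\mu$ be the distribution of $\xi_1$. Since $\int S^4d\mu=1/5$, from \eqref{p12} we get
\[
\int(S(2x)-S^2(x))^2d\mu(x)=\frac15-\frac25+\frac15=0.
\]
By lemma \ref{gap}, $S(2x)=S^2(x)$ for all $x$. Hence $2S\,d\mu$, the distribution of $\min(\xi_1,\xi_2)$, is also the distribution of $\xi_1/2$. It follows that
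\[
\iint S(x+y)S(x)S(y)\,d\mu(x)d\mu(y)=\frac14P\Big\{\xi_3>\frac{\xi_1+\xi_2}{2}\Big\}=\frac19.
\]
Using the first equality in \eqref{p34} and $\int S^2d\mu=1/3$, we obtain
\[
\iint(S(x+y)-S(x)S(y))^2d\mu(x)d\mu(y)=\frac19-\frac29+\frac19=0.
\]
So $S(x+y)=S(x)S(y)$ for $x,y$ in the support of $\mu$. Lemma \ref{gap}, applied first in $x$ and then in $y$, extends this to all $x,y\geq0$. $\hfill\Box$

\section{Comparison Statistics of Degree Three}

In this section we show that theorem \ref{four} has no analogue for three observations. For a kernel $\Phi$ of degree three and $\phi_i\in L^1=L^1(0,\infty)$ write
\[
\Phi[\phi_1,\phi_2,\phi_3]=\iiint\Phi(x,y,z)\phi_1(x)\phi_2(y)\phi_3(z)\,dxdydz.
\]
This form is symmetric and continuous on $L^1$. We abbreviate the density $e_1$ to $f_0$. The kernel is \emph{centered} if $\Phi[f_0,f_0,f_0]=0$, and \emph{degenerate} if $\Phi[f_0,f_0,\phi]=0$ for all $\phi\in L^1$. Let $\mathcal E$ be the linear span of $e_1,e_2,e_3,\ldots$. It is dense in $L^1$, by the substitution $u=e^{-x}$ and the Weierstrass theorem.

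Non-degenerate kernels can be handled by the implicit function theorem. The difficulty lies in their degenerate linear combinations. If the second variation of such a combination has a fixed sign, then one equation may impose infinitely many constraints, as happened in theorem \ref{four}. Degenerate comparison kernels of degree three do exist.

\begin{example}
In the simplex $u_1+u_2+u_3=1$ take the indicator of a small triangle lying strictly inside $\{0<u_1<u_2<u_3\}$. Apply to it the three difference operators with steps $\delta(0,1,-1)$, $\delta(1,0,-1)$ and $\delta(1,-1,0)$, where $\delta>0$ is small. The resulting function $\eta\neq0$ has integral zero along every line $u_i={\rm const}$. Therefore the symmetrization of $\eta(x/(x_1+x_2+x_3))$ is a non-zero degenerate comparison kernel.
\end{example}

\subsection{Degenerate kernels}

We say that a symmetric function $B(s,t)$ has \emph{index at most $\nu$} if every finite matrix $[B(s_i,s_j)]$ has at most $\nu$ negative eigenvalues. This property is preserved by pointwise limits and by multiplication by $q(s)q(t)$ with $q>0$. Adding a constant raises the index by at most one.

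\begin{lemma}\label{index}
Let $\rho$ be an even real function on $\mathbb R$ which tends to zero at infinity. If $\rho(u-v)$ has finite index, then all matrices $[\rho(u_i-u_j)]$ are positive semidefinite.
\end{lemma}

\noindent\textbf{Proof.} Let the index be at most $\nu$, and suppose that $\sum x_ix_j\rho(u_i-u_j)=-1$. For $p=0,\ldots,\nu$ consider the vector with coefficients $x_i$ at the points $u_i+pL$. As $L\to\infty$, the Gram matrix of these $\nu+1$ vectors with respect to $\rho$ tends to minus the identity. This is a contradiction. $\hfill\Box$
\medskip

The next lemma is the main step of the paper.

\begin{lemma}\label{key}
Let $\Phi$ be a degenerate comparison kernel of degree three which is not zero almost everywhere. Then $\Phi[f_0,\phi,\phi]$ takes both signs on every subspace of finite codimension in $\mathcal E$.
\end{lemma}

\noindent\textbf{Proof.} Suppose not. Replacing $\Phi$ by $-\Phi$ if necessary, we may assume that the form is non-negative on a subspace of codimension $\nu$. Then no $\nu+1$ elements of $\mathcal E$ have a negative definite Gram matrix. By density the same holds in $L^1$. Put
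\[
R(a,s,t)=\Phi[e_a,e_s,e_t],\qquad a,s,t>0.
\]
This function is bounded, symmetric and homogeneous of degree zero. It is not identically zero, by uniqueness of the Laplace transform. Homogeneity and our assumptions give, for every $a>0$,
\begin{equation}\label{Rprop}
R(a,s,s)=0\ \text{ for all } s,\qquad R(a,\cdot,\cdot)\ \text{ has index at most }\nu.
\end{equation}

Almost everywhere, $\Phi$ is a finite linear combination of indicators of simplicial cones in the positive octant. If such a cone has generators $v^1,v^2,v^3$, the integral of $e^{-\lambda\cdot x}$ over it is $|\det(v^1,v^2,v^3)|/\prod_i(\lambda\cdot v^i)$. Hence $R=N/D$, where $N$ and $D$ are homogeneous polynomials of equal degree and $D$ is a product of non-zero linear forms with non-negative coefficients.

For a non-zero polynomial let $\ord_a$ and $\deg_a$ be the lowest and the highest power of $a$ in it. For a quotient of polynomials take the differences. By symmetry of $R$ we can define
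\[
k=\ord_aR=\ord_sR,\qquad j=-\deg_aR=-\deg_sR.
\]
Since $R$ is bounded, $j,k\geq0$. Let $N_0,D_0$ be the coefficients of the lowest powers of $a$ in $N,D$, and $N_\infty,D_\infty$ those of the highest powers. The polynomials $D_0$ and $D_\infty$ are positive for $s,t>0$, so
\[
R_0(s,t)=\lim_{a\to0}a^{-k}R=\frac{N_0}{D_0},\qquad
R_\infty(s,t)=\lim_{a\to\infty}a^{j}R=\frac{N_\infty}{D_\infty}.
\]
These functions are symmetric, not identically zero, and homogeneous of degrees $-k$ and $j$ respectively. By \eqref{Rprop} they vanish for $s=t$ and have index at most $\nu$.

We claim that
\begin{equation}\label{newton}
\ord_sR_\infty\geq k,\qquad \deg_sR_0\leq-j.
\end{equation}
Clearly $\ord_sN_\infty\geq\ord_sN$ and $\deg_sN_0\leq\deg_sN$. Consider a factor $\ell=v_1a+v_2s+v_3t$ of $D$. Its contribution to $D_\infty$ is $v_1$ if $v_1>0$, and $\ell$ otherwise. In both cases this has the same order in $s$ as $\ell$. Its contribution to $D_0$ involves $s$ if and only if $v_2>0$. Thus $\ord_sD_\infty=\ord_sD$ and $\deg_sD_0=\deg_sD$, and \eqref{newton} follows.

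By homogeneity we can write
\[
R_\infty(s,t)=(st)^{j/2}\rho_\infty\Big(\ln\frac st\Big),\qquad
R_0(s,t)=(st)^{-k/2}\rho_0\Big(\ln\frac st\Big).
\]
The functions $\rho_\infty$ and $\rho_0$ are even, vanish at zero and are not identically zero. Both $\rho_\infty(u-v)$ and $\rho_0(u-v)$ have finite index. From \eqref{newton} we get, as $|u|\to\infty$,
\[
\rho_\infty(u)=O\big(e^{-(k-j/2)|u|}\big),\qquad \rho_0(u)=O\big(e^{-(j-k/2)|u|}\big).
\]
The two rates add up to $(j+k)/2$. So if $j+k>0$, one of the two functions tends to zero at infinity. By lemma \ref{index} it is positive semidefinite. Since it vanishes at zero, it vanishes identically, which is a contradiction.

It remains to consider $j=k=0$. The limit $\Phi(0+,y,z)$ exists, is symmetric, and is a step function of $y/z$ with finitely many steps. Hence, outside finitely many rays,
\[
\Phi(0+,y,z)=C+\sigma\Big(\ln\frac yz\Big),\qquad \sigma(u)=\sum_id_i\,{\rm I}\{|u|<\tau_i\},
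\]
with finitely many distinct $\tau_i>0$. By dominated convergence
\[
\rho_\infty(u)-C=E\sigma(\Lambda-u),
\]
where $\Lambda$ is the logarithm of the ratio of two independent standard exponential variables. This function of $u$ is continuous, integrable and tends to zero at infinity. Its index is at most $\nu+1$, so by lemma \ref{index} it is positive semidefinite. By Bochner's theorem its Fourier transform
\[
\frac{2|\Gamma(1+i\omega)|^2}{\omega}\,p(\omega),\qquad p(\omega)=\sum_id_i\sin\tau_i\omega,
\]
is non-negative. Thus $p\geq0$ on $(0,\infty)$. The mean of $p$ over $[0,L]$ tends to zero as $L\to\infty$. Since $p^2\leq p\sum|d_i|$ there, so does the mean of $p^2$. But the latter tends to $\frac12\sum d_i^2$. Therefore all $d_i$ vanish, and $\rho_\infty\equiv C=\rho_\infty(0)=0$. This is again a contradiction. $\hfill\Box$

\subsection{Construction of the alternatives}

We shall find a regular zero of the second variation and then correct it by the implicit function theorem. This scheme is known from geometric control theory, see \cite[Chapter 20]{AS}, which also contains a version of the next lemma. We give a short proof using the colourful Carath\'eodory theorem for cones \cite{Barany}: \emph{if $y\in\mathbb R^r$ lies in the convex cone generated by each of the non-empty sets $V_1,\ldots,V_r\subset\mathbb R^r$, then $y=\sum t_iv_i$ for some $v_i\in V_i$ and $t_i\geq0$.}

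\begin{lemma}\label{zero}
Let $Q$ be a symmetric bilinear map on a real vector space $\mathcal N$ with values in $\mathbb R^r$, $r\geq1$. Suppose that for every non-zero $\beta\in\mathbb R^r$ the form $\beta\cdot Q(\phi,\phi)$ takes both signs on every subspace of finite codimension. Then there exist $\phi_0,\chi_1,\ldots,\chi_r\in\mathcal N$ such that $Q(\phi_0,\phi_0)=0$ and $Q(\phi_0,\chi_i)$ is the $i$th coordinate vector $\varepsilon_i$.
\end{lemma}

\noindent\textbf{Proof.} Call $\phi$ and $\psi$ orthogonal if $Q(\phi,\psi)=0$. The vectors orthogonal to a finite set form a subspace of finite codimension.

Let $\mathcal M$ have finite codimension and let $y\neq0$. The values $Q(\phi,\phi)$, $\phi\in\mathcal M$, lie in no closed half-space bounded by a hyperplane through the origin. So they generate $\mathbb R^r$ as a convex cone. Hence there is a finite set $Z_1\subset\mathcal M$ whose values generate a cone containing $y$. Repeat this in the subspace of $\mathcal M$ orthogonal to the sets already chosen. We get mutually orthogonal sets $Z_1,\ldots,Z_r$ with the same property. By the theorem quoted above, $y=\sum t_iQ(\zeta_i,\zeta_i)$ with $\zeta_i\in Z_i$ and $t_i\geq0$. Then $\phi=\sum\sqrt{t_i}\,\zeta_i\in\mathcal M$ satisfies $Q(\phi,\phi)=y$.

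We can therefore choose, one after another, mutually orthogonal vectors $\chi_1,\chi_1',\ldots,\chi_r,\chi_r'$ with $Q(\chi_i,\chi_i)=\varepsilon_i$ and $Q(\chi_i',\chi_i')=-\varepsilon_i$. Take $\phi_0=\sum(\chi_i+\chi_i')$. $\hfill\Box$

\begin{theorem}\label{main}
Let $\Phi_1,\ldots,\Phi_d$ be comparison kernels of degree three. There exist $\theta_0>0$, an integer $M$ and real analytic functions $c_1,\ldots,c_M$ on $(-\theta_0,\theta_0)$ such that, for $0<|\theta|<\theta_0$,
\begin{equation}\label{G}
G(x;\theta)=1-\frac1x-\theta\sum_{i=1}^M\frac{c_i(\theta)}{x^i},\qquad x\geq1,
\end{equation}
is a distribution in $\mathcal C\setminus\mathcal P$ with positive density, under which $\Phi_1,\ldots,\Phi_d$ have their null values. In particular, no finite set of comparison kernels of degree three characterizes $\mathcal P$.
\end{theorem}

\noindent\textbf{Proof.} Center the kernels and take their linear span, identifying kernels which are equal almost everywhere. Choose its basis $\Psi_1,\ldots,\Psi_{l+r}$ so that the last $r$ elements are a basis of the subspace of degenerate kernels.

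The functionals $\int\phi$ and $\Psi_i[f_0,f_0,\phi]$, $i\leq l$, are linearly independent on $\mathcal E$. Indeed, in any linear relation the choice $\phi=f_0$ shows that the coefficient of $\int\phi$ is zero. By density the remaining combination of $\Psi_1,\ldots,\Psi_l$ is degenerate, and hence trivial. So there exist $\psi_1,\ldots,\psi_l\in\mathcal E$ with
\[
\int\psi_j=0,\qquad \Psi_i[f_0,f_0,\psi_j]=\delta_{ij},\qquad i,j\leq l.
\]
Let $\mathcal N\subset\mathcal E$ be the subspace on which these $l+1$ functionals vanish. By lemmas \ref{key} and \ref{zero} there exist $\phi_0,\psi_{l+1},\ldots,\psi_{l+r}\in\mathcal N$ with
\[
\Psi_i[f_0,\phi_0,\phi_0]=0,\qquad \Psi_i[f_0,\phi_0,\psi_j]=\delta_{ij},\qquad i,j>l.
\]
If $r\geq1$, this implies $\phi_0\neq0$. If $r=0$, we take any non-zero $\phi_0\in\mathcal N$.

For $z\in\mathbb R^{l+r}$ put $\phi_z=\phi_0+\sum z_i\psi_i$ and $f=f_{\theta,z}=f_0+\theta\phi_z$. Define
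\[
J_i(\theta,z)=\frac{\Psi_i[f,f,f]}{3\theta}\quad(i\leq l),\qquad
J_i(\theta,z)=\frac{\Psi_i[f,f,f]}{3\theta^2}\quad(i>l).
\]
Since the kernels are centered and the last $r$ are degenerate, all $J_i$ are polynomials. We have $J_i(0,z)=z_i$ for $i\leq l$, and $J_i(0,z)=\Psi_i[f_0,\phi_z,\phi_z]$ for $i>l$. Hence $J(0,0)=0$. The matrix $\partial J/\partial z$ at this point is block triangular with diagonal blocks $I_l$ and $2I_r$. The analytic implicit function theorem gives $z(\theta)$ with $z(0)=0$ and $J(\theta,z(\theta))=0$.

Each $f_{\theta,z}$ has integral one. As $\theta\to0$, the ratio $f_{\theta,z}/f_0$ tends to one uniformly in $x$ and in bounded $z$. So for small $\theta$ the function $f_{\theta,z(\theta)}$ is a positive density. The ratio $e_\lambda/f_0$ is bounded away from $0$ and $\infty$ only for $\lambda=1$, and $\phi_{z(\theta)}\neq0$ for small $\theta$. Therefore this density is not exponential when $\theta\neq0$. Writing $\phi_{z(\theta)}=\sum c_i(\theta)e_i$ and returning to $X=e^\xi$, we obtain \eqref{G}. $\hfill\Box$
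\medskip

In \cite[Section 3.3]{OJM} the statistic $T_n$ is computed from ranks in the pooled sample of observations and ratios. We can now say exactly when the ordering of this sample identifies the null hypothesis.

\begin{corollary}
Consider the ordering of the labelled variables $X_i$, $1\leq i\leq m$, and $\max\{X_i/X_j,X_j/X_i\}$, $1\leq i<j\leq m$. Its distribution characterizes $\mathcal P$ within $\mathcal C$ if and only if $m\geq4$.
\end{corollary}

\noindent\textbf{Proof.} For $m\leq3$ apply theorem \ref{main} to the symmetrized indicators of all orderings. Let $m\geq4$. Ties have probability zero, and the ordering of the $\xi_i$ and the $|\xi_i-\xi_j|$ determines the signs of
\[
\xi_j-\xi_i,\quad(\xi_j-\xi_i)-\xi_i,\quad(\xi_k-\xi_i)-\xi_j,\quad(\xi_k-\xi_i)+(\xi_k-\xi_j).
\]
So it determines the four events in theorem \ref{four}. $\hfill\Box$

\subsection{Bahadur efficiency}

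Let large values of a statistic $Z_n$, free of $\alpha$, be significant. Its attained level is $L_n=\ell_n(Z_n)$, where $\ell_n(z)=P_{H_0}\{Z_n\geq z\}$. The Bahadur exact slope is the limit in probability of $-\frac2n\ln L_n$ under the alternative. The efficiency is the slope divided by twice the Kullback-Leibler distance from the alternative to $\mathcal P$, see \cite{NikitinBook}.

\begin{theorem}\label{slope}
Let $U_n$ be the vector of $U$-statistics of comparison kernels $\Phi_1,\ldots,\Phi_d$ of degree three. Let $Z_n=\Omega_n(U_n)$, where each $\Omega_n$ is a real Borel function whose sets $\{\Omega_n\leq z\}$ are convex. Then $Z_n$ has exact slope zero, and so Bahadur efficiency zero, against every alternative \eqref{G}.
\end{theorem}

\noindent\textbf{Proof.} Under any absolutely continuous distribution, $U_n$ is almost surely a fixed affine function of the vector of $U$-statistics of $\Psi_1,\ldots,\Psi_{l+r}$. We may therefore assume that $U_n$ is the latter vector and that $l+r\geq1$.

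Fix $c>0$ and put $A_n=\{u:\ell_n(\Omega_n(u))>e^{-cn}\}$. This is a strict or non-strict sublevel set of $\Omega_n$, so it is convex. Also $P_{H_0}\{U_n\notin A_n\}\leq e^{-cn}$.

Choose $\theta'\neq0$ so small that $\partial J/\partial z$ is invertible at $(\theta',z(\theta'))$ and $0<f_{\theta',z}\leq e^{c/2}f_0$ for all $z$ near $z(\theta')$. The expectations of $U_n$ under these densities cover a neighbourhood of the origin. So for some $\delta>0$ each vertex $v$ of the cube $[-2\delta,2\delta]^{l+r}$ is such an expectation. Under the corresponding density $U_n\to v$ in probability, and
\[
P\{U_n\notin A_n\}\leq e^{cn/2}e^{-cn}\to0.
\]
Hence, for large $n$, the set $A_n$ contains a point at sup-distance less than $\delta$ from each vertex. Seen from any $u\in[-\delta,\delta]^{l+r}$, these points occupy all open orthants. No hyperplane can separate $u$ from them, so $A_n\supset[-\delta,\delta]^{l+r}$.

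Under \eqref{G} we have $U_n\to0$ in probability. Thus $P\{L_n>e^{-cn}\}\to1$ for every $c>0$. $\hfill\Box$
\medskip

The theorem covers linear combinations, non-negative quadratic forms and maxima of the components, with any deterministic centering and normalization. It does not cover the Kolmogorov-Smirnov type statistic of \cite{OJM}, which is a supremum of infinitely many $U$-statistics.

\section{General Statistics of Degree Three}

In this section the kernels need not be built from comparisons. One kernel is still not enough.

\begin{theorem}\label{one}
No single kernel of degree three characterizes $\mathcal P$.
\end{theorem}

\noindent\textbf{Proof.} Let $\Phi$ be centered. If it is not degenerate, the proof of theorem \ref{main} applies with $l=1$ and $r=0$, and lemma \ref{key} is not needed. If it is degenerate, then $\Phi[e_\lambda,e_\lambda,\phi]=0$ for all $\lambda$ and $\phi$ by scaling. Take $f=(1-\theta)e_1+\theta e_2$, $0<\theta<1$. Every term in the expansion of $\Phi[f,f,f]$ has a repeated argument and so vanishes. $\hfill\Box$
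\medskip

The last alternative is the mixture of two Pareto distributions from \cite[Example 4.3]{OJM}. To show that two kernels suffice, we combine the classical fact that Hankel operators of rank one come from exponential functions with the following trace criterion. It is familiar as a description of pure quantum states, see \cite{JL}.

\begin{lemma}\label{trace}
A self-adjoint Hilbert-Schmidt operator $H\neq0$ satisfies $\tr H^3\leq(\tr H^2)^{3/2}$, with equality if and only if $H=\psi\otimes\psi$ for some $\psi$.
\end{lemma}

\noindent\textbf{Proof.} Let $\lambda_i$ be the eigenvalues and $\kappa=(\sum\lambda_i^2)^{1/2}$. Then $\kappa^3-\tr H^3=\sum\lambda_i^2(\kappa-\lambda_i)$, and all terms are non-negative. They all vanish if and only if one eigenvalue equals $\kappa$ and the others are zero. $\hfill\Box$

\begin{theorem}\label{two}
There exist two continuous kernels, of degrees two and three, which together characterize $\mathcal P$.
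\end{theorem}

\noindent\textbf{Proof.} For $a>0$ let $H_a$ be the integral operator on the real space $L^2((0,\infty),dx/x)$ given by the symmetric function
\[
H_a(x,y)={\rm I}\{x+y<a\}-{\rm I}\{2x+y<a\}-{\rm I}\{x+2y<a\}+{\rm I}\{2x+2y<a\}.
\]
We have $|H_1|\leq1$. If $x\leq y$ and $H_1(x,y)\neq0$, then $x<1/2$, $y\geq1/4$, and $y$ lies in $[1-2x,1-x)\cup[\frac12-x,\frac12-\frac x2)$. Hence
\[
\iint H_1^2(x,y)\frac{dxdy}{xy}\leq2\int_0^{1/2}4\cdot\frac{3x}{2}\,\frac{dx}{x}=6.
\]
Since $H_a(x,y)=H_1(x/a,y/a)$, a common dilation of the indices conjugates the operators by one unitary operator. Also, $a\mapsto H_a$ is continuous in the Hilbert-Schmidt norm. Therefore
\[
\Phi_2(a,b)=\tr H_aH_b,\qquad \Phi_3(a,b,c)=\tr H_aH_bH_c
\]
are bounded, continuous and homogeneous of degree zero. They are symmetric because the trace is invariant under cyclic permutations and transposition.

By independence $b_{\Phi_i}(F)=\tr H^i$ for $i=2,3$, where $H=EH_{\xi_1}$ is given by
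\[
H(x,y)=S(x+y)-S(2x+y)-S(x+2y)+S(2x+2y).
\]
For $S(x)=e^{-x}$ we get $H=\psi\otimes\psi$ with $\psi(x)=e^{-x}-e^{-2x}$ and $\|\psi\|^2=\ln\frac98$. So the null values are $\ln^2\frac98$ and $\ln^3\frac98$.

Suppose that $F\in\mathcal C$ gives these values. By lemma \ref{trace} and continuity,
\[
H(x,y)H(x',y')=H(x,y')H(x',y)
\]
for all positive arguments. The sum $\sum_{0\leq i,j<L}H(2^ix,2^jy)$ telescopes and tends to $S(x+y)$ as $L\to\infty$. Summing in this way in all four variables, we obtain
\[
S(x+y)S(x'+y')=S(x+y')S(x'+y).
\]
Letting $x',y'\to0$ gives $S(x+y)=S(x)S(y)$. $\hfill\Box$
\medskip

So theorem \ref{main} fails without the restriction to comparison kernels. The same argument shows that the limit of $T_n$ lacks only one quadratic functional to become a characterization.

\begin{theorem}\label{ineq}
If $\xi_1$ has a density $f$ with $\int_0^\infty xf^2(x)dx<\infty$, then
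\[
b_T(F)\leq\frac43\Big(\int_0^\infty xf^2(x)\,dx\Big)^{3/2}-\frac16,
\]
with equality if and only if $F\in\mathcal P$. Moreover, $b_T(F)<0$ for every $F\in\mathcal C\setminus\mathcal P$ under which $\xi_1/\xi_2$ has its null distribution.
\end{theorem}

\noindent\textbf{Proof.} Let $H$ be the operator on $L^2((0,\infty),dx)$ given by $f(x+y)$. Then $\tr H^2=\int xf^2dx$. The map $(x,y,z)\mapsto(x+y,y+z,z+x)$ has determinant 2 and takes the positive octant onto the set of side lengths of triangles. Hence
\[
\tr H^3=\frac12\big(1-3P\{\xi_1>\xi_2+\xi_3\}\big),
\]
and \eqref{bT} gives $b_T=\frac43\tr H^3-\frac16$. The inequality follows from lemma \ref{trace}.

Equality means that $f(x+y)=\psi(x)\psi(y)$ almost everywhere, which holds for exponential densities. Conversely, if it holds, we may replace $\psi$ by $|\psi|$, and $\psi$ is integrable because $f$ is. Integration over $y>t$ gives
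\[
S(x+t)=S(x)\int_t^\infty\psi\Big/\int_0^\infty\psi
\]
for almost all $x$, and so for all $x\geq0$. Taking $x=0$ shows that the quotient is $S(t)$. Thus $F\in\mathcal P$.

If $\xi_1/\xi_2$ has its null distribution, the characteristic function of $\ln\xi_1$ has the same modulus as under $H_0$. By Plancherel's theorem $\ln\xi_1$ has a density with the same $L^2$ norm as under $H_0$. This says that $\int xf^2dx=1/4$, and the upper bound is then zero. $\hfill\Box$

\section{Test Statistic $W_n$}

We now show that in degree four one comparison kernel is enough. For $c\in\{1,2\}$ put
\[
A_c(x)=\frac{S(x)+S(cx)}2,\qquad B_c(x)=\frac{S(2x)+2S((1+c)x)+S(2cx)}4,
\]
\[
w_c(F)=\int_0^\infty(A_c^2-B_c)^2\,d(1-A_c),\qquad w(F)=w_1(F)+w_2(F).
\]
The functional $w_1$ is the one from \cite{AA}. The purpose of $w_2$ is to impose the equation $S(3x)=S^3(x)$ without raising the degree. That the equations for the factors 2 and 3 together imply exponentiality is classical, see \cite{GK}.

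\begin{theorem}\label{W}
There is a comparison kernel $\Phi$ of degree four with $b_\Phi=w$ on $\mathcal C$. We have $w=0$ on $\mathcal P$ and $w>0$ on $\mathcal C\setminus\mathcal P$.
\end{theorem}

\noindent\textbf{Proof.} Let $C_i,C_i'$ be independent of each other and of the sample, each equal to $1$ or $c$ with probability $1/2$. Then $A_c$ and $B_c$ are the survival functions of $Y_i=\xi_i/C_i$ and $Y_i'=\xi_i/(C_i+C_i')$. Since $\int A_c^4\,d(1-A_c)=1/5$, we get
\begin{equation}\label{wc}
w_c=\frac15-2P\{Y_1<\min(Y_2,Y_3,Y_4')\}+P\{Y_1<\min(Y_2',Y_3')\}.
\end{equation}
We obtain $\Phi$ by averaging the indicators over the $C_i,C_i'$, summing over $c$ and symmetrizing.

Under $H_0$ we have $A_c^2=B_c$, so $w=0$. Conversely, if $w=0$, then $A_c^2=B_c$ everywhere by lemma \ref{gap}. For $c=1$ this is $S(2x)=S^2(x)$. For $c=2$ it is
\[
(S(x)+S(2x))^2=S(2x)+2S(3x)+S(4x),
\]
which now reduces to $S(3x)=S^3(x)$. Hence $S(x)=S(1)^x$ for all $x=2^i3^j$, $i,j\in\mathbb Z$. These points are dense in $(0,\infty)$, so the identity holds for all $x>0$. Since $S(0+)=1$ and $S(\infty)=0$, we get $F\in\mathcal P$. $\hfill\Box$
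\medskip

Let $W_n$ be defined as $w$, with $S$ replaced by $S_n(x)=\frac1n\sum{\rm I}\{\xi_i>x\}$. In \eqref{wc} the constant becomes a Riemann sum with mesh at most $1/n$, and the probabilities become $V$-statistics. So $W_n$ differs by $O(1/n)$ from the $U$-statistic of $\Phi$, and $W_n\to w(F)$ almost surely.

\subsection{Bahadur efficiency}

By theorem \ref{main}, $b_T$ vanishes at some alternatives. The statistic $W_n$ removes this defect without reducing the local efficiency of $T_n$.

\begin{theorem}\label{improve}
Let $T_n^*=\max(T_n,W_n)$, with attained level $L_n^*$.

{\rm(a)} For every $F\in\mathcal C\setminus\mathcal P$ we have $\liminf(-\frac2n\ln L_n^*)>0$ almost surely.

{\rm(b)} Let $G_\theta\in\mathcal C$ and $G_0\in\mathcal P$. Suppose that $\sup|G_\theta-G_0|=O(\theta)$ and $b_T(G_\theta)=\beta\theta+o(\theta)$ as $\theta\to0+$, where $\beta>0$. Then $T_n^*$ and $T_n$ have the same exact slope at $G_\theta$ for all small $\theta>0$.
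\end{theorem}

\noindent\textbf{Proof.} If a survival function is within $\Delta$ of an exponential one in the uniform norm, then $|A_c^2-B_c|\leq3\Delta$, and so
\begin{equation}\label{quad}
w\leq18\Delta^2.
\end{equation}
This applies to $S_n$ as well. The inequality $P\{\sup|S_n-S|\geq\Delta\}\leq2e^{-2n\Delta^2}$ from \cite{Massart} then gives
\[
P_{H_0}\{W_n\geq t\}\leq2e^{-nt/9}.
\]
By \cite[Lemma 3.1]{OJM}, for small $t>0$ we have $-\frac1n\ln P_{H_0}\{T_n\geq t\}\to f_T(t)$, where $f_T$ is continuous and $f_T(t)=\frac{54}{5}t^2+o(t^2)$. Since $0<f_T(t)<t/9$ for small $t$, it follows that
\[
-\frac1n\ln P_{H_0}\{T_n^*\geq t\}\to f_T(t)
\]
for all small $t>0$. Also $T_n^*\to\max(b_T(F),w(F))$ almost surely.

For (a), choose such a $t$ below $w(F)$. Eventually $T_n^*\geq t$, so the lower limit is at least $2f_T(t)$. For (b), \eqref{quad} gives $w(G_\theta)=O(\theta^2)$. So for small $\theta$ both statistics converge to $b_T(G_\theta)$, and both slopes equal $2f_T(b_T(G_\theta))$. $\hfill\Box$

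\begin{example}
The log-Weibull alternative $G_\theta(x)=1-e^{-\alpha(\ln x)^{1+\theta}}$ satisfies {\rm(b)} with $\beta=1/4$, see \cite[Example 3.4]{OJM}. So $T_n^*$ keeps the local efficiency $0.821$ of $T_n$.
\end{example}

\section{Conclusion}

We have found, for each degree, the least number of bounded parameter-free kernels whose expectations characterize Pareto distribution among continuous distributions on $[1,\infty)$. The results are collected in table \ref{tab}. Its first row is the known case.

\begin{table}[ht]
\centering
\begin{tabular}{c|cc}
degree & comparison kernels & all kernels\\\hline
$\leq2$ & impossible & impossible\\
$3$ & no finite number & 2\\
$\geq4$ & 1 & 1\\\hline
\end{tabular}
\caption{The least number of kernels which characterize $\mathcal P$}
\label{tab}
\end{table}

No convex function of finitely many comparison statistics of degree three has positive Bahadur efficiency against all alternatives. Adding one comparison statistic of degree four to $T_n$ gives an exponentially small attained level under every alternative in $\mathcal C$. Since all proofs were carried out for $\ln X$, the same conclusions hold for scale-free tests of exponentiality.

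\end{document}
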